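# ROBUST ARTIFICIAL NOISE-AIDED TRANSMIT OPTIMIZATION AGAINST COLLUDING ENERGY RECEIVERS: A SHARP $2/\sqrt{\pi}$ THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Suppose that a multi-antenna transmitter uses Gaussian signaling and artificial noise (AN) to serve a single-antenna information receiver, whose channel it knows, and to charge several multi-antenna energy receivers (ERs). The channel of each ER is known only up to its own Frobenius-norm ball. When the ERs eavesdrop separately, the worst-case secrecy rate can be maximized by a sequence of semidefinite programs (SDPs). We ask what happens when they pool their observations. For any explicitly listed family of coalitions, we give an SDP-based design that meets the energy and power constraints and is secure for all admissible errors. Its rate is at least the optimal AN-aided rate for error radii enlarged by $2/\sqrt{\pi}\approx1.128$, whatever the numbers of ERs and antennas. The design is optimal when every coalition has at most two members, and it can be suboptimal with three. Unless P = NP, no polynomial-time algorithm can certify a rate with a smaller constant factor, even for single-antenna ERs. The main tool is an $\mathcal S$-lemma for sums of norms with the best possible constant.

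***Index Terms*—** Physical-layer security, energy harvesting, artificial noise, colluding eavesdroppers, $\mathcal S$-lemma

## 1. INTRODUCTION

In simultaneous wireless information and power transfer, the receivers that harvest energy tend to have much stronger channels than the receiver that decodes. They are therefore well placed to eavesdrop. Artificial noise (AN) is a natural remedy, since the same waveform can charge an energy receiver (ER) and jam it [1–4]. Li, Ma and So [1] studied this approach for multi-antenna ERs with imperfect channel state information (CSI), placing a separate uncertainty ball around each ER's channel. They showed that the worst-case secrecy rate of a single-antenna information receiver (IR) can be maximized by a one-dimensional search over semidefinite programs (SDPs). Their solution relies on each ER listening alone, so that each leakage constraint involves just one ball.

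In this work, we let the ERs collude. With perfect CSI this changes nothing, because a coalition is simply an eavesdropper with more antennas [6, 7]. Under the error model of [1], however, the coalition's channel ranges over a *product* of balls, and the AN couples the errors of its members. One can enclose the product in a single ball and apply [1], but for $K$ ERs this can waste a factor approaching $\sqrt K$ in the tolerable error radius. We show that the unavoidable factor is exactly $2/\sqrt\pi$, or 1.05 dB in error power. An SDP with one multiplier per coalition member attains this factor, and it is exact for coalitions of two. Unless P = NP, no smaller constant can be attained in polynomial time. At the true radii, the optimal rate cannot be approximated within any additive or multiplicative constant.

Let us place these results among earlier ones. The robust designs in [1, 3–5] treat one uncertain receiver at a time, using the $\mathcal S$-lemma or its matrix form [8]. Assigning a multiplier to each uncertainty block is the scaling technique of robust control. Doyle [9] proved it exact for up to three blocks, and our two-member result is a version of that fact. For general block structures the technique has no constant-factor guarantee [10]. The approximate $\mathcal S$-lemma of [11] loses a factor that grows with the number of constraints. The complex matrix cube theorem [12] loses only a constant, but it needs an inequality that is affine in the errors, whereas AN makes ours an indefinite quadratic. Our key lemma extends the $\pi/4$ theorem of complex quadratic maximization [13, 14] by admitting an arbitrary indefinite quadratic form at no cost in the constant. Its proof combines a diagonalization device from [15] with Sawa's sharp Khintchine inequality [16]. The matching hardness result is a reduction from a theorem of Briët, Regev and Saket [17].

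## 2. SYSTEM MODEL AND PROBLEM STATEMENT

A transmitter with $N_t$ antennas sends $\mathbf x=\mathbf s+\mathbf z$. The confidential signal $\mathbf s\sim\mathcal{CN}(\mathbf 0,\mathbf W)$ and the AN $\mathbf z\sim\mathcal{CN}(\mathbf 0,\mathbf\Sigma)$ are independent. The IR and the ERs observe
$$y_{\rm I}=\mathbf h^H\mathbf x+n,\qquad \mathbf y_k=\mathbf G_k^H\mathbf x+\mathbf v_k,\quad k\in\mathcal K=\{1,\dots,K\},\tag{1}$$
where $\mathbf h\ne\mathbf 0$ and $\mathbf G_k\in\mathbb C^{N_t\times N_{e,k}}$. The channels are scaled so that all noise entries are i.i.d. $\mathcal{CN}(0,1)$. Logarithms are natural.

The transmitter knows $\mathbf h$. About $\mathbf G_k$ it knows only that $\mathbf G_k\in\mathcal B_k(1)$, where
$$\mathcal B_k(\rho)=\{\bar{\mathbf G}_k+\mathbf\Delta_k:\ \|\mathbf\Delta_k\|_F\le\rho\epsilon_k\},\qquad\epsilon_k>0.\tag{2}$$
The parameter $\rho$ will be used to measure conservatism. Let $\mathcal D$ be the set of pairs $\mathbf W,\mathbf\Sigma\succeq\mathbf 0$ that satisfy
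$$\mathrm{Tr}(\mathbf W+\mathbf\Sigma)\le P,\qquad\min_{\mathbf G_k\in\mathcal B_k(1)}\zeta_k\mathrm{Tr}\big(\mathbf G_k^H(\mathbf W+\mathbf\Sigma)\mathbf G_k\big)\ge\eta_k\quad\forall k.\tag{3}$$
Here $\zeta_k$ is a harvesting efficiency and $\eta_k\ge0$ is an energy target. The robust covariance constraints of [1, (6d)] may also be included. We assume $\mathcal D\neq\emptyset$. We use only that $\mathcal D$ is compact, that its constraints depend on $\mathbf W+\mathbf\Sigma$ alone, and that they have the SDP representation given in [1, (12)–(13)].

Let $\mathcal C$ be an explicit list of nonempty subsets of $\mathcal K$, called coalitions. For $J\in\mathcal C$, write $\mathbf G_J=[\mathbf G_k]_{k\in J}$ and
$$C_{\rm IR}=\log\Big(1+\frac{\mathbf h^H\mathbf W\mathbf h}{1+\mathbf h^H\mathbf\Sigma\mathbf h}\Big),\qquad C_J=\log\frac{\det(\mathbf I+\mathbf G_J^H(\mathbf W+\mathbf\Sigma)\mathbf G_J)}{\det(\mathbf I+\mathbf G_J^H\mathbf\Sigma\mathbf G_J)}.\tag{4}$$
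The secrecy rate maximization problem is the case $\rho=1$ of
$$R^\star(\rho)=\max_{(\mathbf W,\mathbf\Sigma)\in\mathcal D}\Big\{C_{\rm IR}-\max_{J\in\mathcal C}\ \max_{\mathbf G_k\in\mathcal B_k(\rho),\,k\in J}C_J\Big\}.\tag{5}$$
The problem of [1] is obtained when $\mathcal C$ consists of the singletons, and full collusion corresponds to $\mathcal C=\{\mathcal K\}$. Note that $\rho$ affects only the leakage term. The energy constraints always use the true radii.

*Remark* 1. If $\mathbf\Sigma=\mathbf 0$ and $\mathbf W=\mathbf w\mathbf w^H$, the errors decouple. The coalition's worst-case signal-to-noise ratio is then $\sum_{k\in J}(\|\bar{\mathbf G}_k^H\mathbf w\|+\epsilon_k\|\mathbf w\|)^2$. The difficulty studied below arises from the coalition's ability to cancel AN jointly.

## 3. A TRACTABLE APPROACH TO PROBLEM (5) AND ITS LIMITS

We first reduce the leakage constraint to a quadratic inequality. We then replace that inequality by a linear matrix inequality (LMI), bound the resulting loss, and show that the bound cannot be improved.

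### 3.1. A Reformulation of the Leakage Constraint

Two elementary facts are needed. The first is a standard device, similar to the rank-one reconstruction in [2].

**Property 1.** *Given $(\mathbf W,\mathbf\Sigma)\in\mathcal D$, let $\mathbf W'=\mathbf W\mathbf h\mathbf h^H\mathbf W/(\mathbf h^H\mathbf W\mathbf h)$, with $\mathbf W'=\mathbf 0$ if the denominator vanishes. Let $\mathbf\Sigma'=\mathbf\Sigma+\mathbf W-\mathbf W'$. Then $(\mathbf W',\mathbf\Sigma')\in\mathcal D$, the value of $C_{\rm IR}$ is unchanged, and no $C_J$ increases. Moreover, $\gamma\mathbf\Sigma'-\mathbf W'\succeq\gamma\mathbf\Sigma-\mathbf W$ for all $\gamma\ge0$.*

Indeed, $\mathbf W'\preceq\mathbf W$ by the Cauchy–Schwarz inequality, while $\mathbf W+\mathbf\Sigma$ and $\mathbf h^H\mathbf W\mathbf h$ are preserved.

For a receive vector $\mathbf u=(\mathbf u_k)_{k\in J}$, put $\ell(\mathbf u)=\sum_{k\in J}\epsilon_k\|\mathbf u_k\|$.

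**Property 2.** *As the $\mathbf G_k$ range over $\mathcal B_k(\rho)$, the vector $\mathbf G_J\mathbf u$ ranges over exactly the vectors $\bar{\mathbf G}_J\mathbf u+\mathbf d$ with $\|\mathbf d\|\le\rho\,\ell(\mathbf u)$.*

One inclusion is the triangle inequality. For the other, take $\mathbf\Delta_k=\epsilon_k\mathbf d\mathbf u_k^H/(\ell(\mathbf u)\|\mathbf u_k\|)$ if $\mathbf u_k\ne\mathbf 0$, and $\mathbf\Delta_k=\mathbf 0$ otherwise.

Now let $\mathrm{rank}(\mathbf W)\le1$. Then $e^{C_J}-1$ is the maximum over $\mathbf u\ne\mathbf 0$ of $\mathbf g^H\mathbf W\mathbf g/(\|\mathbf u\|^2+\mathbf g^H\mathbf\Sigma\mathbf g)$, where $\mathbf g=\mathbf G_J\mathbf u$. By Property 2, the bound $C_J\le\log(1+\gamma)$ holds for all $\mathbf G_k\in\mathcal B_k(\rho)$ if and only if
$$\gamma\|\mathbf u\|^2+(\bar{\mathbf G}_J\mathbf u+\mathbf d)^H(\gamma\mathbf\Sigma-\mathbf W)(\bar{\mathbf G}_J\mathbf u+\mathbf d)\ge0\quad\text{whenever }\|\mathbf d\|\le\rho\,\ell(\mathbf u).\tag{6}$$

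### 3.2. A Convex Restriction with a Constant-Factor Guarantee

The hypothesis in (6) involves a sum of norms, so the ordinary $\mathcal S$-lemma does not apply. We use the following substitute, which is proved in Sec. 5.1.

**Lemma 1.** *Let $\mathbf Q$ be an arbitrary $n\times n$ Hermitian matrix. Let $\mathbf D$ and $\mathbf C_1,\dots,\mathbf C_K$ be complex matrices with $n$ columns, with every $\mathbf C_k\neq\mathbf 0$. Suppose that $\|\mathbf D\mathbf x_0\|<\sum_k\|\mathbf C_k\mathbf x_0\|$ for some $\mathbf x_0$. Consider the following statements.*

*$(\mathrm P_\rho)$: $\mathbf x^H\mathbf Q\mathbf x\ge0$ for every $\mathbf x\in\mathbb C^n$ with $\|\mathbf D\mathbf x\|\le\rho\sum_k\|\mathbf C_k\mathbf x\|$.*

*$(\mathrm S)$: There exist $t_0\ge0$ and $\mathbf t\in\mathbb R^K$ such that*
$$\mathrm{Diag}(\mathbf t)\succeq t_0\mathbf 1\mathbf 1^T,\qquad\mathbf Q+t_0\mathbf D^H\mathbf D-\textstyle\sum_kt_k\mathbf C_k^H\mathbf C_k\succeq\mathbf 0.\tag{7}$$
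*Then $(\mathrm P_{2/\sqrt\pi})\Rightarrow(\mathrm S)\Rightarrow(\mathrm P_1)$. If $K\le2$, then $(\mathrm P_1)\Leftrightarrow(\mathrm S)$.*

Apply the lemma to (6) with $\mathbf x=(\mathbf u,\mathbf d)$, $\mathbf D\mathbf x=\mathbf d$ and $\mathbf C_k\mathbf x=\epsilon_k\mathbf u_k$. Any $\mathbf x_0=(\mathbf u,\mathbf 0)$ with $\mathbf u\ne\mathbf 0$ satisfies its hypothesis. Statement (S) becomes
$$[\bar{\mathbf G}_J,\mathbf I]^H(\gamma\mathbf\Sigma-\mathbf W)[\bar{\mathbf G}_J,\mathbf I]+\mathrm{Diag}\Big(\big((\gamma-t_{J,k}\epsilon_k^2)\mathbf I_{N_{e,k}}\big)_{k\in J},\ t_{J,0}\mathbf I_{N_t}\Big)\succeq\mathbf 0,\tag{8a}$$
$$\mathrm{Diag}\big((t_{J,k})_{k\in J}\big)\succeq t_{J,0}\mathbf 1\mathbf 1^T,\qquad t_{J,0}\ge0.\tag{8b}$$
This leads to a two-level problem. The inner problem is
$$\hat\Gamma(\gamma)=\max\Big\{\frac{\mathbf h^H\mathbf W\mathbf h}{1+\mathbf h^H\mathbf\Sigma\mathbf h}:\ (\mathbf W,\mathbf\Sigma)\in\mathcal D,\ \text{(8) holds for all }J\in\mathcal C\Big\},\tag{9}$$
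and the outer problem is
$$\hat R=\sup_{\gamma\ge0}\ \log\frac{1+\hat\Gamma(\gamma)}{1+\gamma}.\tag{10}$$

Problem (9) is always feasible: move all of $\mathbf W$ into $\mathbf\Sigma$ and set the multipliers to zero. In particular, $\hat R\ge0$. The maximum is attained because the set of matrices $\mathbf Q$ satisfying (S) is closed (see Sec. 5.1). For fixed $\gamma$, the constraints (8) are LMIs. Hence the Charnes–Cooper transformation, used as in [1, (18)–(19)], turns (9) into an SDP of polynomial size.

**Theorem 1.** *For every instance of (5),*
$$R^\star(2/\sqrt\pi)\ \le\ \hat R\ \le\ R^\star(1).\tag{11}$$
*If every coalition has at most two members, then $\hat R=R^\star(1)$. For any $\delta>0$, solving (9) at $1+\lceil\delta^{-1}\log(1+P\|\mathbf h\|^2)\rceil$ values of $\gamma$ yields a pair in $\mathcal D$ with $\mathrm{rank}(\mathbf W)\le1$ whose worst-case secrecy rate is at least $\hat R-\delta$.*

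*Proof.* Take an optimal solution of (9). By Property 1, we may make $\mathbf W$ of rank at most one while keeping (8) and the objective value. The implication $(\mathrm S)\Rightarrow(\mathrm P_1)$ gives (6) with $\rho=1$. This pair therefore has worst-case secrecy rate at least $\log\frac{1+\hat\Gamma(\gamma)}{1+\gamma}$, and $\hat R\le R^\star(1)$ follows.

Conversely, take an optimal pair for $R^\star(2/\sqrt\pi)$. By Property 1, we may assume $\mathrm{rank}(\mathbf W)\le1$. Let $\log(1+\gamma)$ be its worst-case leakage at $\rho=2/\sqrt\pi$. Then (6) holds at this $\rho$ for every $J$, so Lemma 1 supplies multipliers satisfying (8). Thus $\log(1+\hat\Gamma(\gamma))\ge C_{\rm IR}$, which gives $\hat R\ge R^\star(2/\sqrt\pi)$. If all $|J|\le2$, the same argument works with $\rho=1$.

Finally, $\hat\Gamma\le P\|\mathbf h\|^2$, so only $\gamma\le P\|\mathbf h\|^2$ matters in (10). Increasing $\gamma$ adds a positive semidefinite term to (8a), so $\hat\Gamma$ is nondecreasing. Rounding $\gamma$ up to the grid $e^{i\delta}-1$, $i=0,1,\dots$, therefore costs at most $\delta$. ∎

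*Remark* 2. Lemma 1 depends on the field being complex. Over $\mathbb R^2$, take $\mathbf Q=\mathrm{Diag}(-1,1)$, $\mathbf D\mathbf x=cx_1$ and $\mathbf C_{1,2}\mathbf x=x_1\pm x_2$. Then $(\mathrm P_\rho)$ holds for all $\rho<c/2$. The diagonal entries of (7) force $t_0>0$ and $t_0c^2\ge2(t_1+t_2)\ge8t_0$. Hence no factor below $\sqrt2$ works over the reals, even for $K=2$.

### 3.3. Optimality of the Guarantee

In this subsection, $\mathcal C=\{\mathcal K\}$ and $\mathcal D$ carries only the total power constraint. Write $\bar{\mathbf G}=\bar{\mathbf G}_{\mathcal K}$ and $\mathbf\Pi=\mathbf I-\mathbf h\mathbf h^H/\|\mathbf h\|^2$, and define
$$\rho_0=\min_{\mathbf u\ne\mathbf 0}\frac{\|\mathbf\Pi\bar{\mathbf G}\mathbf u\|}{\ell(\mathbf u)},\qquad\kappa=\max_{\mathbf u\ne\mathbf 0}\frac{|\mathbf h^H\bar{\mathbf G}\mathbf u|}{\|\mathbf h\|\,\ell(\mathbf u)}.\tag{12}$$
We call $\rho_0$ the nulling radius. It is the smallest $\rho$ at which the coalition can cancel all AN sent orthogonally to $\mathbf h$.

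**Lemma 2.**

*(a) If $\rho<\rho_0$, then*
$$R^\star(\rho)\ge\log\big(1+P\|\mathbf h\|^2/2\big)-\log\Big(1+\frac{N_t(\kappa+\rho)^2}{(\rho_0-\rho)^2}\Big).$$

*(b) Suppose that $\bar{\mathbf G}\mathbf u+\mathbf d=\beta\mathbf h$ with $\beta\ne0$ and $\|\mathbf d\|\le\ell(\mathbf u)$. Then $R^\star(1)$, and the secrecy rate of any code, are at most $\max\{0,\log(\|\mathbf u\|^2/|\beta|^2)\}$.*

*(c) Suppose that finitely many pairs $(\mathbf u^j,\mathbf d^j)$ satisfy $\bar{\mathbf G}\mathbf u^j+\mathbf d^j=\beta_j\mathbf h$, together with*
$$\sum_j|\beta_j|^2\ge\sum_j\|\mathbf u^j\|^2>0,\qquad\sum_j\|\mathbf d^j\|^2\le\Big(\sum_ka_k\Big)^2,\quad\text{where }a_k=\epsilon_k\Big(\sum_j\|\mathbf u^j_k\|^2\Big)^{1/2}.$$
*Then $\hat R=0$.*

*Proof.* (a) Take $\mathbf W=P\mathbf h\mathbf h^H/(2\|\mathbf h\|^2)$ and $\mathbf\Sigma=P\mathbf\Pi/(2N_t)$. For $\mathbf g=\bar{\mathbf G}\mathbf u+\mathbf d$ with $\|\mathbf d\|\le\rho\ell(\mathbf u)$, we have
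$$\mathbf g^H\mathbf W\mathbf g\le\tfrac P2(\kappa+\rho)^2\ell(\mathbf u)^2,\qquad\mathbf g^H\mathbf\Sigma\mathbf g\ge\tfrac P{2N_t}(\rho_0-\rho)^2\ell(\mathbf u)^2.$$
Hence (6) holds with $\gamma=N_t(\kappa+\rho)^2/(\rho_0-\rho)^2$.

(b) By Property 2, some admissible channels let the coalition form $\mathbf h^H\mathbf x$ plus Gaussian noise of variance $\nu=\|\mathbf u\|^2/|\beta|^2$. At received power $p$, the resulting scalar wiretap channel has secrecy capacity $\max\{0,\log\frac{1+p}{1+p/\nu}\}\le\max\{0,\log\nu\}$ [20]. The same bound applies to (5), since the IR's signal-to-interference-plus-noise ratio (SINR) is at most $\max\{1,\nu\}$ times the SINR of this observation.

(c) Evaluate (8a) at each $(\mathbf u^j,\mathbf d^j)$ and add the results. By (8b), we have $t_0\sum_j\|\mathbf d^j\|^2\le t_0(\sum_ka_k)^2\le\sum_kt_ka_k^2$. It follows that
$$\gamma\sum_j\|\mathbf u^j\|^2+\mathbf h^H(\gamma\mathbf\Sigma-\mathbf W)\mathbf h\sum_j|\beta_j|^2\ge0.$$
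Thus $\mathbf h^H\mathbf W\mathbf h\le\gamma(1+\mathbf h^H\mathbf\Sigma\mathbf h)$, and so $\hat\Gamma(\gamma)\le\gamma$ for every $\gamma$. ∎

**Theorem 2.** *Fix $1\le\rho<2/\sqrt\pi$. The following hold already for one coalition of single-antenna ERs with equal radii, under the total power constraint alone.*

*(a) There is an instance with $K=3$ for which $\hat R=0<R^\star(1)$.*

*(b) There are channels for which $\hat R=0$ at every power $P$, while $R^\star(\rho)\to\infty$ as $P\to\infty$.*

*(c) Unless P = NP, no polynomial-time algorithm can distinguish instances with $R^\star(\rho)\ge K$ from instances in which, at the true radii, no code has a positive secrecy rate.*

The proofs are given in Secs. 5.2–5.4. Part (c) rules out computing a number between $R^\star(\rho)-c$ and $R^\star(1)$ in polynomial time, for any constant $c$. It concerns the *rate*, which a wiretap encoder must know in order to be secure. It does not assert that good covariances are hard to guess.

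*Remark* 3. The coalitions do need to be listed. If any $s$ of the ERs may collude, with $s$ part of the input, then the problem is NP-hard even with perfect CSI, where enlarging the radii has no effect. To see this, we follow the exact-cover reduction used for sparse approximation [21]. Given 3-element subsets $T_k$ of $\{1,\dots,N_t\}$ with $N_t=3s$, set $\mathbf h=\mathbf 1$ and $\bar{\mathbf G}_k=\sqrt s\,\mathbf 1_{T_k}$. An exact cover lets $s$ ERs reproduce the IR's channel at unit noise variance, so the secrecy rate is zero. If there is no exact cover, every coalition vector $\mathbf g$ has a zero entry, whence $|\mathbf h^H\mathbf g|^2/\|\mathbf h\|^2\le N_t\|\mathbf\Pi\mathbf g\|^2$. The design in Lemma 2(a) then attains at least $\log(1+PN_t/2)-\log(1+N_t^2)$.

## 4. EXAMPLES AND CONCLUSIONS

We give two closed-form illustrations in the setting of Sec. 3.3. Both use the following observation. If $\rho_0<1$, take a minimizer $\mathbf u$ in (12) with $\ell(\mathbf u)=1$, and let $\mathbf d=-\mathbf\Pi\bar{\mathbf G}\mathbf u+(1-\rho_0)e^{i\phi}\mathbf h/\|\mathbf h\|$, where $\phi$ is the phase of $\mathbf h^H\bar{\mathbf G}\mathbf u$. Lemma 2(b) then shows that the secrecy rate stays bounded as $P\to\infty$.

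The first example compares (9) with the design that encloses all errors in one ball of radius $(\sum_k\epsilon_k^2)^{1/2}$. Consider single-antenna ERs with $\epsilon_k=\epsilon$. Let their presumed channels have norms $s_k$ and be orthogonal to one another and to $\mathbf h$. The Cauchy–Schwarz inequality gives $\rho_0=(\sum_k\epsilon^2/s_k^2)^{-1/2}$, whereas the enclosing ball has nulling radius $\min_ks_k/(\sqrt K\epsilon)$. The ratio of the two tends to $\sqrt K$ when one ER is much weaker than the others. For instance, let $K\ge2$ and $s_1=1.2\epsilon$, with the other $s_k$ large. The single-ball rate is then bounded in $P$, while Theorem 1 and Lemma 2(a) give $\hat R\ge\log P-O(1)$.

The second example shows how much collusion any array can withstand. Let $s_k=\min_{\|\mathbf v\|=1}\|\mathbf\Pi\bar{\mathbf G}_k\mathbf v\|>0$, attained at $\mathbf v_k$, and put $\Lambda=\sum_k\epsilon_k^2/s_k^2$. Choose $\mathbf u_k=\xi_k\epsilon_k\mathbf v_k/s_k^2$ with independent uniform phases $\xi_k$. Then $\ell(\mathbf u)=\Lambda$ and $\mathbb E\|\mathbf\Pi\bar{\mathbf G}\mathbf u\|^2=\Lambda$, so $\rho_0\le\Lambda^{-1/2}$. The secrecy rate therefore saturates whenever $\Lambda>1$, however many transmit antennas are used.

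In summary, collusion turns the exactly solvable problem of [1] into one whose approximation threshold in the error radius is $2/\sqrt\pi$, and a sequence of SDPs attains that threshold. The two-ER setting simulated in [1] remains exactly solvable when the ERs collude. Whether a comparable guarantee holds for a multi-antenna IR, where $\mathbf W$ need not have rank one, is left open.

## 5. APPENDIX

### 5.1. Proof of Lemma 1

If (S) holds, then $\sum_kt_k\|\mathbf C_k\mathbf x\|^2\ge t_0(\sum_k\|\mathbf C_k\mathbf x\|)^2$ for all $\mathbf x$. Substituting this into (7) gives $(\mathrm P_1)$. For the other implications, suppose that (S) fails.

*Step 1: separation.* The matrices satisfying (S) form the convex cone
$$\mathcal Q=\Big\{\mathbf Y+\textstyle\sum_kt_k\mathbf C_k^H\mathbf C_k-t_0\mathbf D^H\mathbf D:\ \mathbf Y\succeq\mathbf 0,\ t_0\ge0,\ \mathrm{Diag}(\mathbf t)\succeq t_0\mathbf 1\mathbf 1^T\Big\}.$$
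Suppose that the displayed sum is zero. Evaluating it at $\mathbf x_0$ gives $t_0=0$. The remaining terms are positive semidefinite, so $\mathbf Y=\mathbf 0$ and $\mathbf t=\mathbf 0$. Thus $\mathcal Q$ is the image of a closed convex cone under a linear map whose kernel meets that cone only at the origin. Hence $\mathcal Q$ is closed.

Since $\mathbf Q\notin\mathcal Q$, there is a Hermitian $\mathbf Z$ with $\mathrm{Tr}(\mathbf Q\mathbf Z)<0$ and $\mathrm{Tr}(\mathbf X\mathbf Z)\ge0$ for all $\mathbf X\in\mathcal Q$. In particular, $\mathbf Z\succeq\mathbf 0$. Put
$$a_k=\mathrm{Tr}(\mathbf C_k\mathbf Z\mathbf C_k^H)^{1/2},\qquad b=\mathrm{Tr}(\mathbf D\mathbf Z\mathbf D^H)^{1/2}.$$
For $\delta>0$, take $t_0=1$ and $t_k=\sum_j(a_j+\delta)/(a_k+\delta)$. This choice is admissible because $\sum_k1/t_k=1$. It gives $b^2\le\sum_kt_ka_k^2\le(\sum_k(a_k+\delta))^2$. Letting $\delta\to0$, we obtain
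$$b\le\textstyle\sum_ka_k.\tag{13}$$

*Step 2: a moment bound.* Let $\xi_1,\xi_2,\dots$ be independent and uniform on the unit circle. Sawa's theorem [16] states that
$$\mathbb E\Big|\sum_ic_i\xi_i\Big|\ge\frac{\sqrt\pi}2\Big(\sum_i|c_i|^2\Big)^{1/2}\qquad\text{for all }c_i\in\mathbb C.$$
We need the same bound for vector coefficients $\mathbf c_i$. For $\mathbf g\sim\mathcal{CN}(\mathbf 0,\mathbf I)$, we have $\mathbb E|\mathbf g^H\mathbf c|=\frac{\sqrt\pi}2\|\mathbf c\|$. Applying Sawa's theorem and then Jensen's inequality,
$$\mathbb E\Big\|\sum_i\xi_i\mathbf c_i\Big\|=\frac2{\sqrt\pi}\,\mathbb E\Big|\sum_i\xi_i\mathbf g^H\mathbf c_i\Big|\ge\mathbb E\Big(\sum_i|\mathbf g^H\mathbf c_i|^2\Big)^{1/2}\ge\frac{\sqrt\pi}2\Big(\sum_i\|\mathbf c_i\|^2\Big)^{1/2}.\tag{14}$$

*Step 3: rounding.* Write $\mathbf Z=\mathbf F\mathbf F^H$. After multiplying $\mathbf F$ on the right by a unitary matrix, we may assume that $\mathbf F^H\mathbf Q\mathbf F$ is diagonal. Let $\mathbf x=\mathbf F\boldsymbol\xi$. Then
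$$\mathbf x^H\mathbf Q\mathbf x=\mathrm{Tr}(\mathbf Q\mathbf Z)<0\quad\text{for every realization of }\boldsymbol\xi.$$
Moreover, $\mathbb E\|\mathbf D\mathbf x\|\le(\mathbb E\|\mathbf D\mathbf x\|^2)^{1/2}=b$, and (14) gives $\mathbb E\|\mathbf C_k\mathbf x\|\ge\frac{\sqrt\pi}2a_k$. By (13),
$$\mathbb E\Big[\frac2{\sqrt\pi}\sum_k\|\mathbf C_k\mathbf x\|-\|\mathbf D\mathbf x\|\Big]\ge0.$$
Some realization therefore violates $(\mathrm P_{2/\sqrt\pi})$.

*Step 4: the case $K\le2$.* If $b=0$, then $\mathbf D\mathbf F=\mathbf 0$, and the vector $\mathbf x$ of Step 3 violates $(\mathrm P_1)$. Otherwise, the matrices $\mathbf Q_k=\mathbf C_k^H\mathbf C_k-(a_k/b)^2\mathbf D^H\mathbf D$ satisfy $\mathrm{Tr}(\mathbf Q_k\mathbf Z)=0$.

We use the decomposition theorem of Huang and Zhang [18]. Given $\mathbf Z\succeq\mathbf 0$ of rank $r$ and two Hermitian matrices $\mathbf Q_1,\mathbf Q_2$, it provides $\mathbf Z=\sum_{i=1}^r\mathbf x_i\mathbf x_i^H$ with $\mathbf x_i^H\mathbf Q_k\mathbf x_i=\mathrm{Tr}(\mathbf Q_k\mathbf Z)/r$ for all $i$ and $k$. In our case, this means $\|\mathbf C_k\mathbf x_i\|=(a_k/b)\|\mathbf D\mathbf x_i\|$. By (13), every $\mathbf x_i$ satisfies $\|\mathbf D\mathbf x_i\|\le\sum_k\|\mathbf C_k\mathbf x_i\|$. At least one of them has $\mathbf x_i^H\mathbf Q\mathbf x_i<0$, so $(\mathrm P_1)$ fails. ∎

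### 5.2. Proof of Theorem 2(a)

Let $\omega=e^{2\pi i/3}$, $\mathbf h=\mathbf e_1\in\mathbb C^3$, $\bar{\mathbf G}_k=(1,1,\omega^k)^T/\sqrt3$ and $\epsilon_k^2=1/6$. With $\hat u_j=3^{-1/2}\sum_k\omega^{jk}u_k$, we have $\bar{\mathbf G}\mathbf u=(\hat u_0,\hat u_0,\hat u_1)^T$. Consider the two pairs
$$\mathbf u^1=\frac{\mathbf 1}{2\sqrt3},\quad\mathbf d^1=\big(\tfrac12,-\tfrac12,0\big)^T;\qquad u^2_k=\frac{\omega^k}2,\quad\mathbf d^2=\mathbf 0.$$
They give $\beta_1=1$ and $\beta_2=0$. Also, $\sum_j\|\mathbf u^j\|^2=1$ and $\sum_j\|\mathbf d^j\|^2=\frac12=(\sum_ka_k)^2$. By Lemma 2(c), $\hat R=0$ for every $P$.

We claim that no unit vector $\mathbf u$ and no $\mathbf d$ with $\|\mathbf d\|\le\ell(\mathbf u)$ give $\bar{\mathbf G}\mathbf u+\mathbf d=\beta\mathbf e_1$ with $|\beta|\ge1$. For such a pair, we would have
$$\tfrac12\le(1-|\hat u_0|)^2+|\hat u_0|^2+|\hat u_1|^2\le\|\mathbf d\|^2\le\tfrac16\|\mathbf u\|_1^2\le\tfrac12.$$
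Equality throughout forces $|\hat u_0|=\frac12$, $\hat u_1=0$ and $|\hat u_2|=\frac{\sqrt3}2$. It also forces $|u_1|=|u_2|=|u_3|$. But $u_k=(\hat u_0+\hat u_2\omega^k)/\sqrt3$ has constant modulus only if $\hat u_0\hat u_2=0$. This proves the claim.

Now take $\mathbf W=\mathbf e_1\mathbf e_1^H$ and $\mathbf\Sigma=p\mathbf\Pi$, so that the IR's SINR is 1. The coalition's worst-case SINR is the maximum of $|g_1|^2/(1+p\|\mathbf\Pi\mathbf g\|^2)$ over $\mathbf g=\bar{\mathbf G}\mathbf u+\mathbf d$ with $\|\mathbf u\|=1$ and $\|\mathbf d\|\le\ell(\mathbf u)$. If this maximum were at least 1 along a sequence $p\to\infty$, a limit point of the maximizers would contradict the claim. Hence $R^\star(1)>0$ for large $P$. ∎

### 5.3. Proof of Theorem 2(b)

Both remaining parts use the same family of instances. Given an invertible $\mathbf F\in\mathbb C^{K\times K}$ and parameters $\lambda>0$ and $0<\delta<1$, set
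$$N_t=K+1,\qquad\mathbf h=\mathbf e_1,\qquad\bar{\mathbf G}=\begin{bmatrix}\mathbf 0^T\\ \lambda\delta^{-1}\mathbf F^{-1}\end{bmatrix},\qquad\epsilon_k=\delta^{-1}.\tag{15}$$
Then $\kappa=0$ and $\rho_0=\lambda/\nu$, where
$$\nu=\max_{\|\mathbf y\|=1}\|\mathbf F\mathbf y\|_1=\max_{|\theta_k|=1}\|\mathbf F^H\boldsymbol\theta\|.$$

For part (b), we adapt the usual extremal example for the little Grothendieck inequality (cf. [19]). Let $\mathbf U$ be a Haar-distributed $m\times m$ unitary matrix and let $\mathbf y$ be a unit vector. Then $\mathbb E\|\mathbf U\mathbf y\|_1/\sqrt m$ does not depend on $\mathbf y$, and it tends to $\sqrt\pi/2$ as $m\to\infty$. Fix a large $m$ and apply the law of large numbers on a finite net of the unit sphere. This gives unitary matrices $\mathbf U_1,\dots,\mathbf U_L$ such that
$$L^{-1}\textstyle\sum_i\|\mathbf U_i\mathbf y\|_1\le(\sqrt\pi/2+\delta)\sqrt m\quad\text{for all unit }\mathbf y.$$
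Put $K=Lm$, and stack the matrices $L^{-1/2}\mathbf U_i$ to form $\mathbf V\in\mathbb C^{K\times m}$. Then $\mathbf V^H\mathbf V=\mathbf I$, and every row of $\mathbf V$ has squared norm $m/K$.

In (15), take $\mathbf F=\mathbf V\mathbf V^H+\delta(\mathbf I-\mathbf V\mathbf V^H)$ and $\lambda=(1-\delta)\sqrt K$. We have $\nu\le(\sqrt\pi/2+2\delta)\sqrt K$, so $\rho_0>\rho$ for small $\delta$. By Lemma 2(a), $R^\star(\rho)\to\infty$.

On the other hand, let $\mathbf u^j$ be the $j$th column of $\mathbf V$, so that $\mathbf F^{-1}\mathbf u^j=\mathbf u^j$. Let $\mathbf d^j=(1,-\lambda\delta^{-1}\mathbf u^j)$. Then $\beta_j=1=\|\mathbf u^j\|$, and
$$\sum_j\|\mathbf d^j\|^2\le m(1+\lambda/\delta)^2\le mK/\delta^2=\Big(\sum_ka_k\Big)^2.$$
Lemma 2(c) gives $\hat R=0$. ∎

### 5.4. Proof of Theorem 2(c)

For a nonzero Hermitian $\mathbf A\succeq\mathbf 0$ of order $K$ with rational real and imaginary parts, let $\mathrm{OPT}=\max_{|\theta_k|=1}\boldsymbol\theta^H\mathbf A\boldsymbol\theta$. By the complex case of [17, Theorem 1.3], it is NP-hard to approximate OPT within any constant ratio smaller than $4/\pi$. Fix a rational $\delta\in(0,1)$ such that
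$$(1+\delta)^3(\rho+\delta)^2/(1-\delta)^2<4/\pi.\tag{16}$$

Random phases show that $\mathrm{OPT}\ge\mathrm{Tr}\mathbf A$, and clearly $\mathrm{OPT}\le K\,\mathrm{Tr}\mathbf A$. By rounding a Cholesky factor of $\mathbf A+\frac{\delta\,\mathrm{Tr}\mathbf A}{2K}\mathbf I$, we can compute in polynomial time an invertible rational $\mathbf F$ with
$$\mathbf A\preceq\mathbf F\mathbf F^H\preceq\mathbf A+\tfrac{\delta\,\mathrm{Tr}\mathbf A}K\mathbf I.$$
Then $\mathrm{OPT}\le\nu^2\le(1+\delta)\mathrm{OPT}$.

Consider the instances (15). Choose an integer $P$ with $O(K)$ bits such that $1+P/2\ge e^K(1+(K+1)\rho^2/\delta^2)$. There are two cases.

- If $\lambda\ge(\rho+\delta)\nu$, then $\rho_0\ge\rho+\delta$. Lemma 2(a) gives $R^\star(\rho)\ge K$.
- If $\lambda\le(1-\delta)\nu$, there is a vector $\mathbf u$ with $\|\mathbf u\|_1=1$ and $\|\bar{\mathbf G}\mathbf u\|\le(1-\delta)/\delta$. The vector $\mathbf d=\mathbf h-\bar{\mathbf G}\mathbf u$ satisfies $\|\mathbf d\|\le1/\delta=\ell(\mathbf u)$. Since $\beta=1\ge\|\mathbf u\|$, Lemma 2(b) shows that no code has a positive secrecy rate.

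Suppose that a polynomial-time algorithm separates these cases. Run it for $\lambda$ on a rational geometric grid of ratio $1+\delta$ that covers $[(1-\delta)\nu,\ (1+\delta)(\rho+\delta)\nu]$. The bounds on OPT show that $O(1+\log K)$ grid points suffice. The smallest $\lambda$ at which the algorithm reports the first case satisfies
$$(1-\delta)\nu<\lambda\le(1+\delta)(\rho+\delta)\nu.$$
This determines OPT within the ratio on the left-hand side of (16), which implies P = NP. ∎
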